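# Pólya Urns for Independent and Conditional Preferential Attachment: A Transfer Principle and a Threshold at Exponent 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new vertex of a preferential attachment graph can choose its $m\ge2$ neighbors sequentially, independently, or independently conditioned on being distinct. The sequential rule has a Pólya urn representation, which makes the edges conditionally independent. We consider affine attachment with any degree exponent $\tau>2$. We determine how many edges must be moved to turn the other two models into a process whose law is absolutely continuous with respect to the sequential one. For the independent model the order is $\log n$. For the conditional model it is $\log n$ if $\tau>3$, $\log^2n$ if $\tau=3$, $n^{(3-\tau)/(\tau-1)}$ if $7/3<\tau<3$, and $n^{1/(\tau-1)}$ if $\tau\le7/3$. Every asymptotically almost sure (a.a.s.) property of the sequential model that tolerates slightly more changes than this carries over. For every $\tau>2$ we also show that the conditional model is absolutely continuous with respect to an explicit urn model. As an application, all three models with $\tau=3$ are a.a.s. somewhere-dense.

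## 1 Introduction

Preferential attachment is a standard explanation for the power laws observed in real networks [1]. Vertices arrive one at a time. Each sends $m$ edges to older vertices, which are chosen with probability proportional to their degree plus a constant $\delta>-m$. The degree exponent is $\tau=3+\delta/m$, and the largest degrees grow like $n^\gamma$, where $\gamma=1/(\tau-1)$.

For $m\ge2$ this description leaves the joint law of the $m$ edges open. Berger, Borgs, Chayes and Saberi [3] distinguish three rules. The *sequential* model updates the degrees after every edge. The *independent* model draws the $m$ endpoints independently. The *conditional* model conditions them to be distinct, so it creates no parallel edges.

The sequential model is the easiest to analyze, because its edges become independent once a sequence of Beta variables is revealed [3]. Fine results are therefore often proved for this rule; see [5] for a recent example. Dreier, Kuinke and Rossmanith [6] proved degree concentration and somewhere-denseness for a sequential model with $\delta=0$. They pointed out that the other two rules lack an urn description and asked whether their results extend to them. We address the general question behind theirs: when does a theorem about the sequential model hold for the other two?

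It is known that the models have the same local limit. This was shown in [3] and extended by Garavaglia, Hazra, van der Hofstad and Ray [7]. These proofs couple the processes step by step. In such a coupling a misplaced edge attracts further misplaced edges, so one expects about $n^\gamma$ disagreements. For $\delta=0$ this is as large as the maximum degree and as the scale of a central limit theorem. Much stronger comparisons, based on contiguity, are available for graphs with independent edges [8]. We obtain comparisons of this kind for preferential attachment.

**The distance between the models.** Vertices are named by their arrival times. Let $G'$ follow the independent or the conditional model. A coupling $(G,G')$ of two infinite processes is *admissible* if the law of $G$ is absolutely continuous with respect to the sequential model with the same initial graph. Then $G$ has every almost sure and every a.a.s. property of the sequential model. Let $D_n$ be the number of vertices up to $n$ that make different choices in $G$ and $G'$.

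**Theorem 5.5.** *Let $m\ge2$ and $\delta>-m$, and let $d(n)$ be given by the table. Some admissible coupling has $D_n=O(d(n))$ almost surely, and every admissible coupling has $D_n=\Omega(d(n))$ almost surely. The implicit constants may be random.*

| model | range | $d(n)$ |
|---|---|---|
| independent | $\tau>2$ | $\log n$ |
| conditional | $\tau>3$ | $\log n$ |
| conditional | $\tau=3$ | $\log^2 n$ |
| conditional | $7/3<\tau<3$ | $n^{2\gamma-1}$ |
| conditional | $2<\tau\le7/3$ | $n^{\gamma}$ |

For $\tau>7/3$ the distance to the conditional model has the order of the number of parallel edges, which have to be removed in any case. At $\tau=7/3$ the exponent jumps from $1/2$ to $3/4$. From there on, the limiting ratios of the degrees almost surely reveal which rule was used.

**Repairing parallel edges.** In most of the range the coupling is explicit. We run the sequential model in its urn representation and redraw the choices of some vertices that created parallel edges. The urn weights are not adjusted.

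**Theorem 3.4 (abridged).** *Consider the independent model with $\tau>2$ or the conditional model with $\tau>5/2$. Its law and the law of the repaired sequential process are mutually absolutely continuous.*

**Pólya urns.** For heavier tails we let the urn weights drift along a deterministic flow.

**Theorem 4.3 (abridged).** *For every $\tau>2$, the conditional model is absolutely continuous with respect to a process in which the vertices choose their neighborhoods independently, given explicit random weights. The weight of vertex $v$ agrees with its Pólya weight up to a factor $e^{O(v^{-c})}$ at all times, where $c>0$.*

**Somewhere-denseness.** In Section 6 we transfer estimates and limit laws for parameters that depend on each edge in a bounded way. We also show that for $\delta=0$ all three models a.a.s. contain one-subdivided cliques of size $(\log n)^{1-\varepsilon}$. This answers the part of the question in [6] that concerns somewhere-denseness. Absolute continuity does not preserve rates, so we do not transfer the exponential tail bounds of [6].

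Our main tool is a replacement argument in the manner of Lindeberg, applied to the moment at which the urn weights are drawn. Section 5 uses the classical computation of densities along a flow, as in Cruzeiro [4], and a statistic suggested by Kakutani's dichotomy [9].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a^{(k)}=a(a+1)\cdots(a+k-1)$. Two laws are *equivalent* if each is absolutely continuous with respect to the other. Implicit constants may depend on $m$, $\delta$ and the initial graph. In almost sure statements they may also be random.

We often use Lévy's form of the Borel–Cantelli lemma. It says that the number of adapted events that occur by time $n$ is almost surely asymptotic to the sum of their conditional probabilities if this sum diverges, and is bounded otherwise.

### 2.1 The Three Preferential Attachment Models

Fix $m\ge2$ and $\delta>-m$, and put $\alpha=m+\delta$ and $\gamma=m/(m+\alpha)$. The exponents $\tau=3,\ 5/2,\ 7/3$ correspond to $\gamma=1/2,\ 2/3,\ 3/4$.

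We start from a fixed multigraph $G_{t_0}$ on $[t_0]$, where $t_0\ge m$ and all degrees exceed $-\delta$. In step $t\ge t_0$, vertex $t+1$ is joined to the entries of a tuple $X_t\in[t]^m$. As in [3], and unlike in [6], no loops are created. We identify a process with the sequence $(X_t)$, and $G_t$ with the history before step $t$. Thus $D_n$ counts the steps $t<n$ with $X_t\ne X'_t$.

The *weight* $w_v(t)$ is the degree of $v$ in $G_t$ plus $\delta$. The weights are bounded below by a positive constant, and their sum
$$W_t=W_{t_0}+(m+\alpha)(t-t_0)$$
is deterministic. Put $\hat p(t)=w(t)/W_t$. We omit $t$ when it is clear.

Let $N_v(x)$ be the multiplicity of $v$ in a tuple $x$. We call $x$ *simple* if its entries are distinct. For a positive probability vector $p$ on $[t]$ let
$$p^x=\prod_{i=1}^m p_{x_i},\qquad Z(p)=\sum_{x\text{ simple}}p^x,\qquad C_p(x)=\frac{p^x\,\mathbf 1[x\text{ simple}]}{Z(p)}.$$
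Given $G_t$, the probability of $X_t=x$ is

- $S_w(x)=\prod_v w_v^{(N_v(x))}/W^{(m)}$ in the sequential model,
- $\hat p^{\,x}$ in the independent model,
- $C_{\hat p}(x)$ in the conditional model.

We need three facts about $C_p$. First,
$$\|p\|^2\le 1-Z(p)\le\tbinom m2\|p\|^2.\tag{1}$$

Second, let $\pi_v(p)$ be the probability that a sample from $C_p$ contains $v$. In terms of elementary symmetric polynomials, $\pi_v/p_v=e_{m-1}(p_{-v})/e_m(p)$, where $p_{-v}$ omits coordinate $v$. This ratio is smaller for vertices with larger $p_v$, and $\sum_v\pi_v=m$. Chebyshev's sum inequality gives
$$\sum_v\pi_v\,y(p_v)\le m\sum_vp_v\,y(p_v)\qquad\text{for nondecreasing }y.\tag{2}$$

Third, consider the segment between two probability vectors of norm at most $r$ with difference $\Delta$, parametrized by $[0,1]$. Along it,
$$Z'=O(r\|\Delta\|),\qquad Z''=-m(m-1)\|\Delta\|^2\,(1+O(r)).\tag{3}$$
To see this, use Newton's identities to write $Z$ as $1-\binom m2\|p\|^2$ plus a fixed linear combination of products of power sums $\sum_vp_v^k$ with $k\ge2$. Each such product has total degree $j\ge3$. By Cauchy–Schwarz, its first two derivatives are $O(r^{j-1}\|\Delta\|)$ and $O(r^{j-2}\|\Delta\|^2)$.

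### 2.2 The Pólya Urn Representation

Let $\mathrm{Dir}_w$ be the Dirichlet distribution with parameter vector $w$. Comparing densities gives
$$\mathrm{Dir}_w(dp)\,p^x=S_w(x)\,\mathrm{Dir}_{w+N(x)}(dp).\tag{4}$$
For $v>t_0$ let $\psi_v\sim\mathrm{Beta}(\alpha,W_v-\alpha)$ be independent, and write $p\oplus\psi=((1-\psi)p,\psi)$. If $u$ has total $W_t+m$ and $p$ is independent of $\psi_{t+1}$, then
$$p\sim\mathrm{Dir}_u\quad\text{implies}\quad p\oplus\psi_{t+1}\sim\mathrm{Dir}_{(u,\alpha)}.\tag{5}$$
The *urn weights* are $p(t_0)\sim\mathrm{Dir}_{w(t_0)}$, independent of the $\psi_v$, and $p(t+1)=p(t)\oplus\psi_{t+1}$. Induction with (4) and (5) gives the following representation for all $\delta>-m$.

**Proposition 2.1 ([3]).** *Given the urn weights, let the $X_t$ be independent with laws $p(t)^{\otimes m}$. The resulting process follows the sequential model, and the law of $p(t)$ given $G_t$ is $\mathrm{Dir}_{w(t)}$.*

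Put $A_v(p)=p_1+\dots+p_v$. Let $g_v=W_v\psi_v$ for $v>t_0$ and $g_v=\alpha$ otherwise. Let $R_n$ be the number of non-simple tuples $X_t$ with $t<n$ in the sequential process.

**Lemma 2.2.** *Almost surely the following hold for every $\varepsilon>0$.*

*(a) $g_v=O(v^\varepsilon)$, and both $\sum_{u\le v}(g_u-\alpha)$ and $\sum_{u\le v}(g_u^2-\alpha(\alpha+1))$ are $O(v^{1/2+\varepsilon})$.*

*(b) $A_v(p(t))=(v/t)^{1-\gamma}e^{O(v^{-1/3})}$ for $t_0\le v\le t$, and $p_v(t)\asymp g_vv^{-\gamma}t^{\gamma-1}$ for $v\le t$.*

*(c) For $\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$ respectively, $\|p(t)\|^2$ has order $1/t$, $(\log t)/t$ and $t^{2\gamma-2}$, and $R_n$ has order $\log n$, $\log^2n$ and $n^{2\gamma-1}$.*

*Proof.* The $g_v$ are independent and have bounded moments of every order. Moreover $\mathrm Eg_v=\alpha$ and $\mathrm Eg_v^2=\alpha(\alpha+1)+O(1/v)$. So (a) follows from the Borel–Cantelli lemma and Kolmogorov's convergence criterion.

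We have $A_v(p(t))=\prod_{v<j\le t}(1-g_j/W_j)$ and $\alpha/W_j=(1-\gamma)/j+O(j^{-2})$. Taking logarithms and summing by parts gives the first half of (b). The second half follows from $p_v(t)=\psi_vA_v(p(t))$ for $v>t_0$ and $p_v(t)=p_v(t_0)A_{t_0}(p(t))$ for $v\le t_0$.

Summation by parts also gives $\sum_{v\le t}g_v^2v^{-2\gamma}\asymp\sum_{v\le t}v^{-2\gamma}$, which yields the order of $\|p(t)\|^2$. By (1), $R_n\asymp\sum_{t<n}\|p(t)\|^2$. ∎

### 2.3 Estimates for Dirichlet Vectors

The following Poincaré inequality expresses the spectral gap of the Wright–Fisher diffusion.

**Proposition 2.3 ([10, 12]).** *Let $p\sim\mathrm{Dir}_w$ and $W=\sum_v w_v$. For every polynomial $F$ and every function $b$,*
$$\operatorname{Var}F(p)\le\frac1W\,\mathrm E\sum_vp_v\Bigl(\frac{\partial F}{\partial p_v}-b(p)\Bigr)^2.$$

**Lemma 2.4.** *Let $G_t$ follow the sequential or the conditional model, and let $p\sim\mathrm{Dir}_{w(t)}$ given $G_t$. For every fixed integer $k\ge2$,*
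$$\mathrm E\sum_v\hat p_v^k\le\mathrm E\sum_vp_v^k=O\bigl((t^{1-k}+t^{k(\gamma-1)})\log t\bigr).$$
*Moreover, $\mathrm P[\|p\|+\|\hat p\|>\varepsilon]=O(t^{-2})$ for every fixed $\varepsilon>0$.*

*Proof.* The first inequality is Jensen's. Let $Y_t=\sum_vw_v(t)^{(k)}$, so that $\mathrm E\sum_v p_v^k=\mathrm EY_t/W_t^{(k)}$. An edge to $v$ increases $Y$ by $kw_v^{(k)}/w_v$, which is increasing in $w_v$. Hence
$$\mathrm EY_{t+1}\le(1+k/W_t)^m\,\mathrm EY_t+\alpha^{(k)},$$
where in the conditional model we use (2). It follows that $\mathrm EY_t=O(t^{k\gamma}\sum_{s\le t}s^{-k\gamma})$, which is the stated bound.

Every probability vector satisfies $\|p\|^{2(k-1)}\le\sum_vp_v^k$. Markov's inequality with large $k$ gives the last claim. ∎

## 3 Repairing Parallel Edges

In this section the *target* is the independent or the conditional model. We imitate it by a process with hidden weights. Rather than comparing the two processes directly, we let the hidden weights take over at time $T$ and then postpone this moment by one step at a time.

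### 3.1 Hybrid Processes

A *scheme* is a random rule that takes the weights $w=w(t)$ and a probability vector $p$ on $[t]$. It returns a tuple $X_t$ and a probability vector $p^+$ on $[t]$. The next step uses $p^+\oplus\psi_{t+1}$ in place of $p$.

Let $Q_w$ be the law of one step of the target. The *actual law* is the law of $(X_t,p^+)$ when $p\sim\mathrm{Dir}_w$. The *ideal law* is $Q_w(x)\,\mathrm{Dir}_{w+N(x)}(dp^+)$. Let $\eta_t$ be the total variation distance between them, averaged over $w(t)$ in the target model.

The *hybrid* $H_T$ is the law of the graph process that follows the target up to $G_T$, draws $p\sim\mathrm{Dir}_{w(T)}$, and follows the scheme from then on.

**Lemma 3.1.** *The total variation distance between $H_T$ and the target is at most $\sum_{t\ge T}\eta_t$. Suppose that this sum is finite and that the ideal law is always absolutely continuous with respect to the actual law. Then the target is absolutely continuous with respect to $H_{t_0}$.*

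*Proof.* The hybrids $H_t$ and $H_{t+1}$ generate $G_t$ in the same way. Next, $H_t$ draws $(X_t,p^+)$ from the actual law. By (5), we may generate $H_{t+1}$ by drawing this pair from the ideal law. Afterwards both apply the same rules. Their distance is therefore at most $\eta_t$.

The hybrid $H_n$ agrees with the target on events determined by $G_n$. The triangle inequality gives the first claim for such events, and by approximation for all events.

Under the additional assumptions, $H_{t+1}\ll H_t$ for all $t$. A null set of $H_{t_0}$ is then a null set of every $H_T$, and hence of the target. ∎

### 3.2 The Rejection Scheme

Define an acceptance probability by
$$a_w(x)=\prod_v\frac{w_v^{N_v(x)}}{w_v^{(N_v(x))}}\quad\text{(independent)},\qquad a_w(x)=\mathbf 1[x\text{ simple}]\quad\text{(conditional)}.$$
The *rejection scheme* draws $x\sim p^{\otimes m}$, accepts it with probability $a_w(x)$, and repeats until a tuple is accepted. It sets $p^+=p$. Simple tuples are always accepted.

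Let $z_w(p)=\sum_xp^xa_w(x)$, and let $\bar z_w$ be its mean under $\mathrm{Dir}_w$. By (4), $\bar z_w=W^m/W^{(m)}$ for the independent target and $\bar z_w=Z(\hat p)W^m/W^{(m)}$ for the conditional target. In both cases $Q_w=S_wa_w/\bar z_w$. Using (4) again, the actual law is
$$\mathrm{Dir}_w(dp)\,\frac{p^xa_w(x)}{z_w(p)}=Q_w(x)\,\mathrm{Dir}_{w+N(x)}(dp)\,\frac{\bar z_w}{z_w(p)}.\tag{6}$$
So the error of a step is governed by the fluctuation of $z_w(p)$. This is much smaller than the probability of a rejection.

**Lemma 3.2.** *Let $p\sim\mathrm{Dir}_w$ with $w=w(t)$. For the independent target, $\operatorname{Var}z_w(p)=O(t^{-3})$ for every possible $w$. For the conditional target, $\operatorname{Var}z_w(p)=O(t^{-1}\,\mathrm E\sum_vp_v^3)$.*

*Proof.* Let $Y\sim p^{\otimes(m-1)}$, and define $a_w(Y)$ by the same formulas. By symmetry, $\partial z_w/\partial p_v=m\,\mathrm E_Ya_w(v,Y)$. We apply Proposition 2.3 with $b=m\,\mathrm E_Ya_w(Y)$.

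For the conditional target, $|a_w(v,Y)-a_w(Y)|\le N_v(Y)$. Hence $|\partial z_w/\partial p_v-b|\le m^2p_v$, as required.

For the independent target, $a_w(v,Y)=a_w(Y)\,w_v/(w_v+N_v(Y))$. Hence $|\partial z_w/\partial p_v-b|\le m^2p_v/w_v$. The variance is at most
$$\frac{m^4}{W}\sum_v\frac{w_v^{(3)}}{w_v^2\,W^{(3)}}=O(W^{-3}).\qquad∎$$

Now run the scheme from time $t_0$. Its hidden vectors are the urn weights $p(t)$. By Proposition 2.1, the first attempts form a sequential process $G$, whose weights we call $w(t)$. The accepted tuples form the *repaired process* $G'$, which has law $H_{t_0}$. Its weights $w'(t)$ are the ones used for acceptance.

Let $K_n$ be the number of steps $t<n$ whose first attempt is rejected. Then
$$D_n\le K_n\le R_n,\qquad\|w(n)-w'(n)\|_1\le2mK_n.$$

**Lemma 3.3.** *Let the target be independent, or conditional with $\gamma<2/3$. Almost surely,*
$$\sum_t\bigl|z_{w'(t)}(p(t))-\bar z_{w'(t)}\bigr|<\infty.$$
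*For the independent target, moreover, $K_n\sim\kappa\ln n$, where $\kappa=\binom m2/(2m+\delta)$.*

*Proof.* With $w$ in place of $w'$, the series has finite expectation by Proposition 2.1 and Lemmas 2.4 and 3.2. Its terms have mean $O(t^{-3/2})$ for the independent target and $O((t^{-3/2}+t^{3\gamma/2-2})\log t)$ for the conditional one. It remains to replace $w$ by $w'$.

For the conditional target, $z_w=Z$ does not depend on $w$. Lemma 2.2 gives $K_t=O(t^\beta)$ for a fixed $\beta<1/3$. By (3),
$$|\bar z_w-\bar z_{w'}|=O\bigl((\|\hat p\|+t^{\beta-1})\,t^{\beta-1}\bigr).$$
This is almost surely summable, because $\mathrm E\|\hat p(t)\|=O(t^{-1/3})$.

For the independent target, $\bar z_w=\bar z_{w'}=1-\kappa/t+O(t^{-2})$. We can write $a_w(x)=\prod_i(1+j_i/w_{x_i})^{-1}$, where $j_i$ counts the earlier occurrences of $x_i$ in $x$. Therefore
$$|z_w(p)-z_{w'}(p)|\le\tbinom m2\sum_vp_v^2\,\frac{|w_v-w'_v|}{w_vw'_v}=O\Bigl(K_t^2\max_v\frac{p_v^2}{w_v^2}\Bigr),$$
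where we used $w_v/w'_v=O(1+K_t)$. Proposition 2.1 gives $\mathrm E\sum_v(p_v/w_v)^k=O(t^{1-k})$ for every $k$. So almost surely the maximum is $O(t^{\varepsilon-2})$ for every $\varepsilon>0$.

Suppose that $K_t=O(t^\beta)$ with $1/4\le\beta<1$. By Lemma 2.2 this holds for some such $\beta$. The conditional probability of a rejection in step $t$ is then
$$1-z_{w'}(p)=\kappa/t+O(t^{2\beta-2+\varepsilon})+\text{a summable term}.$$
Hence we may replace $\beta$ by $\max(1/4,\,2\beta-1+\varepsilon)$. With $\varepsilon=(1-\beta)/2$, finitely many such replacements lead to $\beta=1/4$. For this value, $|z_w(p)-z_{w'}(p)|$ is summable, and both claims follow. ∎

**Theorem 3.4.** *Let the target be the independent model with $\tau>2$ or the conditional model with $\tau>5/2$.*

*(a) The law of the repaired process $G'$ is equivalent to the target.*

*(b) $G'$ agrees with the sequential process $G$ in every step in which $G$ chooses a simple tuple. For the independent target, $D_n\le(\kappa+o(1))\ln n$ almost surely.*

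*(c) The hybrid $H_T$ is within total variation distance $O(T^{-c})$ of the target for some $c>0$. For the independent target we can take $c=1/2$.*

*Proof.* We have already shown (b). By (6), the ideal and actual laws are equivalent, and their distance is $\frac12\mathrm E|z_w(p)/\bar z_w-1|$. The mean $\bar z_w$ is bounded away from zero. For the conditional target this holds outside an event of probability $O(t^{-2})$, by Lemma 2.4. Lemmas 2.4 and 3.2 now give $\eta_t=O(t^{-1-c})$. Lemma 3.1 yields (c) and one direction of (a).

For the other direction put
$$M_n=\prod_{t<n}\frac{z_{w'(t)}(p(t))}{\bar z_{w'(t)}}.$$
Let $B$ be the event that $G'$ begins with a given history $(x_t)_{t<n}$. By Proposition 2.1,
$$\mathrm E[M_n\mathbf 1_B]=\mathrm E\prod_{t<n}p(t)^{x_t}\,\frac{a_{w'(t)}(x_t)}{\bar z_{w'(t)}}=\prod_{t<n}Q_{w'(t)}(x_t).$$
Since $z_{w'}(p(t))\ge Z(p(t))\to1$, Lemma 3.3 shows that $M_n$ converges almost surely to some $M>0$. By Fatou's lemma, the target gives every cylinder event $B$ probability at least $\mathrm E[M\mathbf 1_B]$. This inequality extends to all events. So every null set of the target is a null set for $G'$. ∎

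### 3.3 Remark: Successive Sampling

Simulations often avoid parallel edges by drawing each endpoint proportionally to its weight among the vertices not yet chosen. We call this the *successive* model.

**Proposition 3.5.** *For $\tau>5/2$ the successive and conditional models have equivalent laws.*

*Proof.* The two models allow the same finite histories. By the Kabanov–Liptser–Shiryaev criterion [11, Ch. VII, §6], it suffices that the squared Hellinger distances between their one-step laws are almost surely summable under both.

The ratio of these laws is $Z(\hat p)\prod_i(1-\sum_{j<i}\hat p_{x_j})^{-1}$. When $\|\hat p\|$ is small, it equals $1+O(\|\hat p\|^2+\sum_i\hat p_{x_i})$. Since $\|\hat p\|^4\le\sum_v\hat p_v^3$, the squared distance is always $O(\sum_v\hat p_v^3)$.

Inequality (2) also holds for the inclusion probabilities of successive sampling [2, Theorem 1]. Hence Lemma 2.4 applies to both models, and the sum has finite expectation when $\gamma<2/3$. ∎

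## 4 The Conditional Model and Pólya Urns

The factor $1/Z(p)$ in (6) biases the hidden vector towards large norm. For $\gamma\ge2/3$ our bound on this error is no longer summable. We now cancel it by moving the hidden vector in the direction of the expected change of $\hat p$.

### 4.1 A Flow on the Simplex

Fix a smooth function $\chi\colon[0,1]\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/2,1]$. Let $\Phi_s$ be the flow on the open simplex defined by
$$\dot p_v=p_vf_v(p),\qquad f_v(p)=\chi(Z(p))\Bigl(\frac{\pi_v(p)}{p_v}-m\Bigr).\tag{7}$$
Note that $\sum_vp_vf_v=0$.

We use coordinates $\theta$ with $p_v=e^{\theta_v}/\sum_ue^{\theta_u}$, taken modulo constant vectors. Let $\lambda$ be Lebesgue measure in these coordinates. The density of $\mathrm{Dir}_w$ with respect to $\lambda$ is proportional to $\prod_vp_v^{w_v}$. The flow is $\dot\theta=f$, and its logarithmic Jacobian changes at rate $\operatorname{div}f=\sum_v\partial f_v/\partial\theta_v$.

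**Lemma 4.1.** *The flow exists for all $s\in\mathbf R$, and $\|\Phi_sp\|$ is nonincreasing in $s$. Uniformly in the dimension,*
$$f_v=b_0+b_1p_v+O(p_v^2),\qquad\operatorname{div}f=b_1+O(\|p\|^2),$$
*where $b_0=O(\|p\|^2)$ and $b_1=-m(m-1)+O(\|p\|^2)$ do not depend on $v$.*

*Proof.* Let $Z_j=j!\,e_j(p)=1-O(\|p\|^2)$ be the probability that $j$ samples from $p$ are distinct. The identity $e_{m-1}(p_{-v})=\sum_{k<m}(-p_v)^ke_{m-1-k}(p)$ gives $f_v=\sum_{k<m}b_kp_v^k$ with
$$b_0=m\,\chi(Z)\Bigl(\frac{Z_{m-1}}Z-1\Bigr),\qquad b_k=(-1)^k\chi(Z)\,\frac{m!}{(m-1-k)!}\,\frac{Z_{m-1-k}}{Z}\quad(k\ge1).$$
These are bounded smooth functions of $Z_2,\dots,Z_m$ with bounded derivatives. This proves the expansion of $f_v$. Since $f$ is bounded, the flow exists for all times. The norm is nonincreasing by (2).

Finally,
$$\frac{\partial Z_j}{\partial\theta_v}=jp_v\bigl((j-1)!\,e_{j-1}(p_{-v})-Z_j\bigr)=O\bigl(p_v(p_v+\|p\|^2)\bigr).$$
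Hence $\sum_v|\partial b_k/\partial\theta_v|=O(\|p\|^2)$. Together with $\partial p_v^k/\partial\theta_v=kp_v^k(1-p_v)$, this gives the divergence. ∎

### 4.2 The Flow Scheme

The *flow scheme* draws $X_t\sim C_p$ and sets $p^+=\Phi_{1/W_t}(p)$. It does not look at the graph.

**Lemma 4.2.** *For the conditional target and every $\gamma<1$, the ideal and actual laws of the flow scheme are equivalent, and $\eta_t=O(t^{-1-c})$ for some $c>0$.*

*Proof.* Pull both laws back along the diffeomorphism $\Phi_{1/W}$. By (6), the density of the ideal law with respect to the actual one is $e^L$, where
$$L=\ln\frac{Z(p)}{\bar z_w}+\int_0^{1/W}\Bigl(\sum_v(w_v+N_v(x))f_v+\operatorname{div}f\Bigr)(\Phi_sp)\,ds.$$
So the laws are equivalent, and $\eta_t=\mathrm E(1-e^L)_+\le\mathrm E\min(1,|L|)$.

Put $r=\|p\|+\|\hat p\|$ and note that $r\ge\|\hat p\|\ge t^{-1/2}$. By Lemma 2.4, at a cost of $O(t^{-2})$ we may assume that $\binom m2r^2\le1/2$. Then $\chi(Z)=1$ at all points considered below.

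Let $q=\Phi_sp$ with $0\le s\le1/W$. Then $\|q-p\|=O(r/W)$. The derivative of $\ln Z$ at $q$ in the direction $\hat p-q$ is
$$\sum_v(\hat p_v-q_v)\frac{\pi_v(q)}{q_v}=\sum_v\hat p_vf_v(q).$$
Taylor's theorem and (3) give
$$\ln Z(q)+\sum_v\hat p_vf_v(q)-\ln Z(\hat p)=\tbinom m2\|\hat p-q\|^2\,(1+O(r)).$$
Replacing $q$ by $p$ in $\ln Z(q)$ and in $\|\hat p-q\|^2$ costs $O(r/W)$.

The remaining terms of $L$ are as follows. We have $-\ln\bar z_w=-\ln Z(\hat p)+\binom m2/W+O(W^{-2})$. The terms with $N_v(x)$ contribute $O(r/W)$, and the divergence contributes $-m(m-1)/W+O(r/W)$. Averaging over $s$ and writing $F=\|p-\hat p\|^2$, we obtain
$$L=\tbinom m2\Bigl(F-\frac1W\Bigr)+O\Bigl(rF+\frac rW\Bigr)=O\Bigl(\Bigl|F-\frac1W\Bigr|+\frac rW\Bigr).$$

Now condition on $w$. The mean of $F$ is $(1-\|\hat p\|^2)/(W+1)=1/W+O(\|\hat p\|/W)$. If $B\sim\mathrm{Beta}(w_v+1,W-w_v)$, then
$$\mathrm E\bigl[p_v(p_v-\hat p_v)^2\bigr]=\hat p_v\,\mathrm E(B-\hat p_v)^2\le\hat p_v\,\frac{w_v+2}{W^2}.$$
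Proposition 2.3 therefore gives $\operatorname{Var}F=O(\|\hat p\|^2/W^2)$. Altogether $\eta_t=O(t^{-2}+\mathrm Er/t)$, and Lemma 2.4 finishes the proof. ∎

Started at time $t_0$, the scheme has the hidden vectors
$$q(t_0)=p(t_0),\qquad q(t+1)=\Phi_{1/W_t}(q(t))\oplus\psi_{t+1}.$$
Given these, the tuples are independent with laws $C_{q(t)}$. We call this the *flow process*.

**Theorem 4.3.** *For every $\tau>2$ there is a $c>0$ such that the following hold.*

*(a) The conditional model is absolutely continuous with respect to the flow process.*

*(b) The hybrid $H_T$ of the flow scheme is within total variation distance $O(T^{-c})$ of the conditional model.*

*(c) Almost surely $q_v(t)=p_v(t)\,e^{O(v^{-c})}$, uniformly in $t\ge \max(v,t_0)$.*

*Proof.* Parts (a) and (b) follow from Lemmas 3.1 and 4.2.

We have $\|p\oplus\psi\|^2=(1-\psi)^2\|p\|^2+\psi^2$, and the flow does not increase the norm. By induction, $\|q(t)\|\le\|p(t)\|$. The ratio $q_v/p_v$ starts at $1$ and is not affected by $\oplus$. In step $t$ the flow changes its logarithm by $O(\|p(t)\|/t)$. Summing over $t\ge v$ with Lemma 2.2(c) gives (c). ∎

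## 5 The Distance Between the Models

The flow shifts the relative weights of old vertices by a finite total amount. Their limits define a second sequence of urn weights. We show that its law is absolutely continuous with respect to the Pólya law if $\gamma<3/4$, and singular otherwise.

### 5.1 The Limit Weights

In this subsection $\gamma>1/2$. The *coordinates* of a probability vector $q$ on $[t]$ are its normalized restriction to $[t_0]$ and the numbers $\psi_v(q)=q_v/A_v(q)$ for $t_0<v\le t$. The operation $\oplus$ appends one coordinate and leaves the others unchanged.

A *point of stage $t$* is a vector $q=\Phi_s(q(t))$ with $0\le s\le1/W_t$. At such a point put
$$h_v=f_v-b_0,\qquad\bar h_v=\frac1{A_v}\sum_{u\le v}q_uh_u.$$
Along the flow, $\ln(q_u/A_v)$ changes at rate $h_u-\bar h_v$.

The proof of Theorem 4.3(c) shows that $q_v\asymp p_v(t)$ at all points of stage $t$. Since $h_v=O(q_v)$, Lemma 2.2 gives almost surely, uniformly in $v$ and $t$,
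$$h_v=O(v^{\varepsilon-\gamma}t^{\gamma-1}),\qquad\frac1{A_v}\sum_{u\le v}q_u|h_u|=O\Bigl(\frac{\|q\|^2}{A_v}\Bigr)=O\bigl((vt)^{\gamma-1}\bigr).\tag{8}$$
We take $\varepsilon>0$ small, so that in particular $v^{\varepsilon-\gamma}=o(v^{\gamma-1})$.

**Lemma 5.1.** *Almost surely the following hold.*

*(a) At all points of all stages, $\psi_v(q)=\psi_v\,e^{O(v^{2\gamma-2})}$.*

*(b) The coordinates of $q(n)$ converge as $n\to\infty$. Let $p^*(t)$ be the vectors built from the limit coordinates. They are positive and satisfy $\|p^*(t)-q(t)\|_1=O(t^{2\gamma-2})$.*

*(c) For some random $c>0$ and all large $v$, the limits $\psi_v^*$ satisfy $\psi^*_v\ge\psi_v(1+cv^{2\gamma-2})$.*

*Proof.* Stage $t$ lasts for time $1/W_t\asymp1/t$, and
$$\sum_{t\ge v}t^{-1}(vt)^{\gamma-1}\asymp v^{2\gamma-2}.$$
Together with (8), this proves (a) and the convergence to positive limits. During stage $n\ge t$, the normalized restriction of $q$ to $[t]$ moves with $\ell^1$-speed $O((tn)^{\gamma-1})$, again by (8). Summing over $n$ gives (b).

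For large $t$, Lemma 4.1 gives $h_u\le-q_u$ for all $u$. Hence $-\bar h_v\ge q_1^2/A_v=\Omega((vt)^{\gamma-1})$. For large $v$ this dominates $|h_v|$, so $h_v-\bar h_v=\Omega((vt)^{\gamma-1})$. Summing over $t\ge v$ gives (c). ∎

**Lemma 5.2.** *If $1/2<\gamma<3/4$, then the law of $(p^*(t))_{t\ge t_0}$ is absolutely continuous with respect to the law of the urn weights.*

*Proof.* The change of variables from $\theta_v$ to $\ln\frac{\psi_v}{1-\psi_v}$ is triangular with unit diagonal. So the density of $p(t)$ with respect to $\lambda$, evaluated at $q$, is proportional to
$$\prod_{v\le t_0}\Bigl(\frac{q_v}{A_{t_0}}\Bigr)^{w_v(t_0)}\prod_{t_0<v\le t}\psi_v(q)^\alpha\,(1-\psi_v(q))^{W_v-\alpha}.$$
Let $\Lambda_t$ be the derivative of its logarithm along the flow, plus $\operatorname{div}f$. The quantity $\ln\frac{\psi_v}{1-\psi_v}$ changes at rate $h_v-\bar h_{v-1}$. Writing $\tilde g_v=W_v\psi_v(q)$, we get at points of stage $t$
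$$\Lambda_t=\Bigl(\operatorname{div}f+\sum_{v>t_0}(\alpha-\tilde g_v)h_v\Bigr)-\sum_{v>t_0}(\alpha-\tilde g_v)\bar h_{v-1}+O(t^{\gamma-1}).\tag{9}$$

By Lemma 5.1(a), $\tilde g_v=g_v(1+O(v^{-1/2}))$. Hence the $\tilde g_v$ satisfy Lemma 2.2(a), uniformly over all points of all stages. This lets us estimate both parts of (9) by summation by parts.

For the second part, note that
$$|\bar h_v-\bar h_{v-1}|=\psi_v(q)\,|h_v-\bar h_{v-1}|=O\bigl(v^{\varepsilon-1}(vt)^{\gamma-1}\bigr).$$
The partial sums of $\alpha-\tilde g_v$ are $O(v^{1/2+\varepsilon})$. So this part is $O(t^{2\gamma-3/2+2\varepsilon})$.

For the first part we use Lemma 4.1, together with $q_v=\tilde g_vA_v/W_v$ and $\sum_{v>t_0}q_v=1-O(t^{\gamma-1})$. It equals
$$b_1\sum_{v>t_0}\frac{A_v}{W_v}\,\tilde g_v(\alpha+1-\tilde g_v)+O\bigl(t^{\gamma-1}+t^\varepsilon\|q\|^2\bigr).$$
The partial sums of $\tilde g_v(\alpha+1-\tilde g_v)$ are $O(v^{1/2+\varepsilon})$. The coefficients $A_v/W_v$ are $O(v^{-\gamma}t^{\gamma-1})$, with increments $O(v^{\varepsilon-1-\gamma}t^{\gamma-1})$. For small $\varepsilon$ this part is therefore $O(t^{\gamma-1})$.

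Since $\gamma<3/4$, we obtain $\Lambda_t=O(t^{-c})$ for some $c>0$. Consequently
$$J_n=\exp\sum_{t<n}\int_0^{1/W_t}\Lambda_t(\Phi_s(q(t)))\,ds$$
converges almost surely to some $J>0$.

The map $p(n)\mapsto q(n)$ is a composition of diffeomorphisms, one for each $t<n$, which applies $\Phi_{1/W_t}$ to the coordinates up to $t$. The coordinates of $p(n)$ are independent. The change of variables formula therefore gives
$$\mathrm E[J_nF(q(n))]=\mathrm E[F(p(n))].$$
Let $F\ge0$ be a bounded continuous function of finitely many coordinates. Fatou's lemma yields $\mathrm E[JF(p^*)]\le\mathrm E[F(p)]$. This inequality extends to all measurable $F\ge0$. As $J>0$, the claim follows. ∎

The next statistic is a function of the graph process alone. When the limits exist, put
$$\sigma_v=\lim_{n\to\infty}\frac{w_v(n)}{w_1(n)+\dots+w_v(n)},\qquad U=\liminf_{n\to\infty}\frac1{\ln n}\sum_{t_0<v\le n}\frac{W_v\sigma_v-\alpha}{\sqrt v}.$$

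**Lemma 5.3.** *Let $\gamma\ge3/4$. Almost surely $U=0$ in the sequential model and $U>0$ in the conditional model.*

*Proof.* In the sequential model, $w_u(n)\sim m\sum_{t<n}p_u(t)\asymp n^\gamma$ for every $u$. Hence $\sigma_v=\psi_v$. Since $\sum_v1/(v\ln^2v)<\infty$, Kolmogorov's criterion gives
$$\frac1{\ln n}\sum_{v\le n}\frac{g_v-\alpha}{\sqrt v}\to0.$$

In the flow process, $w_u(n)\sim\sum_{t<n}\pi_u(q(t))\sim m\sum_{t<n}q_u(t)$. Hence $\sigma_v=\psi_v^*$. By Lemma 5.1(c), $W_v\sigma_v\ge g_v+cg_v/\sqrt v$ for large $v$. Lemma 2.2(a) gives $\sum_{v\le n}g_v/v\sim\alpha\ln n$, so $U\ge c\alpha>0$. Theorem 4.3(a) transfers this to the conditional model. ∎

### 5.2 Upper and Lower Bounds

We also need a statistic that separates the independent from the sequential model. Let $B_n$ be the number of steps $t<n$ in which some vertex $v>t/2$ occurs at least twice in $X_t$.

**Lemma 5.4.** *For every $\tau>2$ there are constants $c_0,c_1>0$ such that almost surely $B_n\sim c_0\ln n$ in the sequential model and $B_n\le(c_0-c_1+o(1))\ln n$ in the independent model.*

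*Proof.* By Lemma 2.2(a) and (b),
$$\tbinom m2\sum_{v>t/2}p_v(t)^2=\tbinom m2\sum_{t/2<v\le t}\frac{g_v^2A_v^2}{W_v^2}\sim\frac{c_0}t$$
with a deterministic $c_0$. Up to a factor $1+o(1)$, this is the probability that step $t$ counts, given the urn weights. This proves the first claim.

In the repaired process, a tuple that repeats $v$ is accepted with probability at most $1-1/(w'_v+1)$. By Cauchy–Schwarz, for large $t$,
$$\tbinom m2\sum_{v>t/2}\frac{p_v^2}{w'_v+1}\ge\frac{\bigl(\sum_{v>t/2}p_v\bigr)^2}{W_t+t}\ge\frac{c_1}t.$$
Since $z_{w'}(p)\to1$, step $t$ counts with conditional probability at most $(c_0-c_1+o(1))/t$. Theorem 3.4(a) finishes the proof. ∎

**Theorem 5.5.** *Let $m\ge2$ and $\delta>-m$, and let $d(n)$ be as in the table in Section 1. Some admissible coupling has $D_n=O(d(n))$ almost surely, and every admissible coupling has $D_n=\Omega(d(n))$ almost surely. The implicit constants may be random.*

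*Proof.* We start with the upper bounds. It suffices to construct a pair $(G,G')$ with $D_n=O(d(n))$ such that the law of $G$ is absolutely continuous with respect to the sequential model, and the target is absolutely continuous with respect to the law of $G'$. We then reweight the pair by the density of the target, evaluated at $G'$. This gives an admissible coupling and preserves almost sure statements.

For the independent model, and for the conditional model with $\gamma<2/3$, such a pair is given by Theorem 3.4 and Lemma 2.2(c).

For $2/3\le\gamma<3/4$, condition on all the hidden weights. Independently for each $t$, couple $X_t\sim p^*(t)^{\otimes m}$ optimally with $X'_t\sim C_{q(t)}$. By (1) and Lemma 5.1(b), the two tuples differ with probability at most
$$m\|p^*(t)-q(t)\|_1+1-Z(q(t))=O(t^{2\gamma-2}).$$
Hence $D_n=O(n^{2\gamma-1})$. The marginals are as required, by Proposition 2.1, Lemma 5.2 and Theorem 4.3(a).

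For $\gamma\ge3/4$ we use $p(t)$ in place of $p^*(t)$. By Lemma 4.1 the flow has $\ell^1$-speed $O(\|q\|^2)$. Therefore
$$\|q(t+1)-p(t+1)\|_1\le(1-\psi_{t+1})\bigl(\|q(t)-p(t)\|_1+O(t^{2\gamma-3})\bigr).$$
By Lemma 2.2(b),
$$\|q(t)-p(t)\|_1=O\Bigl(\sum_{s<t}(s/t)^{1-\gamma}s^{2\gamma-3}\Bigr)=O(t^{\gamma-1}).$$
The same construction now gives $D_n=O(n^\gamma)$.

For the lower bounds, let $(G,G')$ be any admissible coupling. For the independent model, $D_n\ge B_n(G)-B_n(G')=\Omega(\log n)$ by Lemma 5.4. For the conditional model, $D_n\ge R_n(G)$, which settles $\gamma<3/4$ by Lemma 2.2(c).

Finally let $\gamma\ge3/4$, and suppose that $D_n=o(n^\gamma)$ along a subsequence. Since $w_u(n)\asymp n^\gamma$ in $G$, the ratio of the weights of $u$ in $G$ and $G'$ tends to $1$ along this subsequence, for every $u$. Then the two processes have the same limits $\sigma_v$ and the same value of $U$. By Lemma 5.3 this has probability zero. ∎

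The lower bounds use only parallel edges and degrees. So they also hold for the number of edges in which $G_n$ and $G'_n$ differ.

## 6 Transfer of Limit Theorems and Somewhere-Denseness

Call a multigraph parameter *Lipschitz* if adding an edge changes it by at most a constant. Examples are treewidth, the independence, matching and domination numbers, the size of a maximum cut, and the number of vertices of a given degree.

**Corollary 6.1.** *Let $\varphi$ be Lipschitz, let $a_n$ and $b_n$ be deterministic, and let $G'$ follow the independent or the conditional model, with $d(n)$ as in Theorem 5.5.*

*(a) If $|\varphi(G_n)-a_n|\le b_n$ a.a.s. in the sequential model, then $|\varphi(G'_n)-a_n|\le b_n+\omega(n)d(n)$ a.a.s., for every $\omega(n)\to\infty$.*

*(b) Let $d(n)=o(b_n)$. Suppose that $(\varphi(G_n)-a_n)/b_n$ converges in distribution to the same law in the sequential model conditioned on any finite initial history. Then $(\varphi(G'_n)-a_n)/b_n$ converges to this law as well.*

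*Proof.* In the coupling of Theorem 5.5, $|\varphi(G_n)-\varphi(G'_n)|=O(d(n))$ almost surely. The law of $G$ has a density $Y$ with respect to the sequential model. Since $Y$ is integrable, events whose sequential probabilities tend to zero also have vanishing probabilities for $G$. This gives (a).

For (b), the hypothesis gives the limit law under each density $\mathrm E[Y\mid G_T]$. These densities converge to $Y$ in $L^1$, so the limit law holds for $G$, and hence for $G'$. ∎

We have $d(n)=o(\sqrt n)$ for the independent model and, exactly when $\tau>7/3$, for the conditional model. In these cases (b) covers central limit theorems at scale $\sqrt n$.

Theorem 3.4 also transfers structures that are smaller than $d(n)$, as long as they are built from simple tuples. We apply this to the question from [6]. The proof follows the strategy of [6], which is to fix early vertices and wait for common neighbors.

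**Theorem 6.2.** *Let $m\ge2$, $\delta=0$ and $0<\varepsilon<1$. In the sequential, independent, conditional and successive models, $G_n$ a.a.s. contains a one-subdivided clique of size $\lfloor(\log n)^{1-\varepsilon}\rfloor$. In particular, these models are a.a.s. somewhere-dense.*

*Proof.* Let $k=\lfloor(\log n)^{1-\varepsilon}\rfloor$. Consider the sequential model and condition on the urn weights. By Lemma 2.2(a) and Cauchy–Schwarz, a positive proportion of the vertices have $g_v\ge\alpha/2$. Take the first $k$ of them as principal vertices. Their indices are $O(k)$, so each has $p_v(t)=\Omega((kt)^{-1/2})$.

Fix principal vertices $u<v$. For $\sqrt n\le t<n$, the tuple $X_t$ is simple and begins with $(u,v)$ with probability $\Omega(1/(kt))$, independently over $t$. The probability that some pair gets no such step is at most
$$k^2\exp\bigl(-\Omega((\log n)/k)\bigr)=o(1).$$
Different pairs use different steps, so we obtain a one-subdivided clique. By dominated convergence this holds a.a.s. without the conditioning.

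All tuples used are simple, so the repaired processes contain the same subdivided clique. Theorem 3.4(a) and Proposition 3.5 give the claim for the other models. ∎

## 7 Conclusion

We determined, up to absolute continuity, how far the independent and conditional models are from the sequential one. The independent model is always at logarithmic distance. The conditional model is as close as the parallel edges allow if and only if $\tau>7/3$. For every $\tau>2$, almost sure statements about it can be proved in the flow process, where the neighborhoods are conditionally independent.

Several questions remain. We proved only one direction of absolute continuity in Theorem 4.3, and we expect the converse to hold too. We have not shown that $5/2$ is the exact limit for couplings that change only non-simple tuples, and our results for successive sampling also stop there. It would also be useful to bound moments of the densities, since this would transfer explicit tail bounds such as those in [6].
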